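\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\title{\(5N^2+o(N^2)\) Operations Suffice for a Matrix Times Three Vectors, Using Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, in a model that contains the usual bilinear one, how many
vectors must be multiplied by a common matrix before the schoolbook method
can be beaten in total arithmetic operations. Over any field, an
\(N\times N\) matrix can be applied to three vectors with \(5N^2+o(N^2)\)
operations instead of \(6N^2-3N\). The program uses division, so the vectors
must have nonzero entries unless zero tests are allowed. Two vectors admit no
saving, at any size, among programs that are linear in the matrix and whose
multipliers are defined at all-ones vectors. This class includes our program
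and all three-stage bilinear programs, and its threshold is therefore exactly
three. Without division, and over any associative ring, four vectors take
\(7N^2+o(N^2)\) operations instead of \(8N^2-4N\). The savings appear only at
very large sizes.

\medskip
\noindent\textbf{Keywords.}
Fast matrix multiplication; thin matrices; additive complexity;
transposition principle; lower bounds.
\end{abstract}

\section{Introduction}

Fast matrix multiplication spends additions to save
multiplications~\cite{strassen}. For Laderman's rank of 23 in the
\(3\times3\) case~\cite{laderman}, the price has fallen to 56
additions~\cite{sun} and then to 55~\cite{ki,sidebottom}. A computer search
gives a lower bound of 50 over \(\mathbb Z\)~\cite{tomar}. The best circuits
thus use 78 operations where the schoolbook method uses 45, and they pay off
only on blocks.

Karunaratne and Idamekorala~\cite{ki} price the three linear stages of their
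circuit separately, at 13, 14 and 28 additions. When a large matrix is applied
to a few vectors, only one of these prices affects the leading term. This
suggests a question: \emph{how many vectors are needed before the saved
multiplications pay for that stage?} One vector is classically not
enough~\cite{bcs}. The Strassen--Winograd circuit~\cite{winograd71} first
gains at six. We observe in Section~\ref{sec:five} that the 13-addition stage
of~\cite{ki} gains at five. We know of no earlier saving for four or fewer.

Let \(A\) be \(m\times p\), \(B\) be \(p\times n\), and \(G\) be
\(m\times n\). We study \(A^TG\), which applies \(G\) to the \(p\) columns of
\(A\), together with the thin product \(AB\). Their schoolbook costs are
\(pn(2m-1)\) and \((2p-1)mn\). A \emph{regular scaled program}, defined in
Section~\ref{sec:model}, is linear in \(G\) or \(B\), and its multipliers are
rational functions of \(A\) defined at the all-ones matrix.

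\medskip
\noindent\textbf{Theorem 1.}
\textit{Fix \(p\ge2\) and let \(m=n=N\to\infty\).}
\begin{enumerate}
\item[(a)] \textit{Over any field, regular scaled programs compute \(AB\) with
\((p+1+o(1))N^2\) operations and \(A^TG\) with \((p+2+o(1))N^2\) operations,
for every \(A\) without zero entries. If the entries of \(A\) may be tested
for zero, the same counts are attained for every \(A\).}
\item[(b)] \textit{Over any associative ring, three-stage bilinear programs
compute \(AB\) with \((p+2+o(1))N^2\) operations and \(A^TG\) with
\((p+3+o(1))N^2\) operations.}
\end{enumerate}

\noindent\textbf{Proposition 2.}
\textit{Let \(p\le2\). Over any field and for all \(m,n\ge1\), a regular
scaled program needs at least \((2p-1)mn\) operations for \(AB\) and at least
\(pn(2m-1)\) for \(A^TG\), even if its multipliers are supplied free.}
\medskip

So the threshold is exactly three for regular scaled programs, and it is three
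or four for three-stage bilinear programs.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Method & \(p=2\) & \(p=3\) & \(p=4\) & \(p=5\)\\
\midrule
Schoolbook & 4 & 6 & 8 & 10\\
One Strassen--Winograd step & \(9/2\) & \(13/2\) & 8 & 10\\
Circuit of~\cite{ki}, as in Section~\ref{sec:five}
 & \(43/9\) & \(59/9\) & \(73/9\) & \(89/9\)\\
Theorem 1(b), bilinear & 5 & 6 & \textbf{7} & \textbf{8}\\
Theorem 1(a), with division & 4 & \textbf{5} & \textbf{6} & \textbf{7}\\
\bottomrule
\end{tabular}
\caption{Operations per entry of \(G\) in computing \(A^TG\), as \(N\to\infty\).}
\end{table}

Earlier work on thin products mostly counts multiplications or bounds growth
rates. Hopcroft and Kerr~\cite{hk} save about a quarter of the multiplications
at \(p=2\), and Brockett and Dobkin~\cite{bd} need only \(N^2+o(N^2)\).
Proposition 2 shows that the accompanying additions always consume such a
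gain. Coppersmith~\cite{coppersmith} reaches \(N^2\) up to logarithmic factors
for polynomially large \(p\).

Our programs recover each output from one private product and several shared
ones. That pattern comes from Sch\"onhage's identity~\cite{schonhage} and is
central to the recent algorithms of Alman and Vassilevska Williams~\cite{avw}
and of Karingula and Lovett~\cite{kl}. The grid that organizes the sharing is
familiar from codes with disjoint recovery sets~\cite{fvy}. Reusing
corrections that omit an index goes back to Winograd~\cite{winograd68} and to
trilinear aggregation~\cite{pan,sb}. The lower bound uses a Taylor expansion,
as in Strassen's elimination of divisions~\cite{strassen73}. The contributions
here are a schedule that leaves only two corrections per output, an identity
that aggregates rows by multiplying them, and the lower bound.

Section~\ref{sec:model} defines the models. Section~\ref{sec:threshold} treats
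five vectors and proves Proposition 2. Section~\ref{sec:program} gives the
programs, Section~\ref{sec:certificate} verifies them, and
Section~\ref{sec:count} completes the proof of Theorem 1.

Two cases stay open: three vectors without division, where Theorem 1(b) only
ties the leading term, and two vectors outside the regular scaled class. We
make no claim of practicality or numerical stability, or that the constants
for \(p\ge3\) are optimal.

\section{Algebraic and circuit conventions}
\label{sec:model}

Each addition, subtraction, multiplication or division costs one. As
in~\cite{ki}, copying and negation are free.

A \emph{three-stage program} forms linear combinations of each operand
separately, multiplies left forms by right forms, and adds up the products.
Its linear stages use only additions and subtractions.

A \emph{scaled program} over a field \(K\) first computes rational functions of
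\(A\), called \emph{multipliers}. Its \emph{main stage} starts from the entries
of the other operand. Each main-stage gate adds or subtracts two earlier nodes,
or multiplies one earlier node by a multiplier. The outputs must be correct as
rational functions. The program is \emph{regular} if every multiplier is
defined when all entries of \(A\) equal 1.

A three-stage program is a regular scaled program whose multipliers are linear.
More generally, a scaled program is regular whenever it divides only by Laurent
monomials in the entries of \(A\). Our upper bounds count every operation. Our
lower bounds count only the main stage.

\section{From five vectors to three}
\label{sec:threshold}

\subsection{What the 55-addition circuit gives}
\label{sec:five}

Suppose a three-stage program multiplies a \(k\times k\) matrix by \(p\)
vectors with \(R\) products and \(L\) left additions. Cut a large matrix into
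\(k\times k\) blocks. The right stage runs once per block column. The output
stage runs once per block row, after the products have been summed along that
row. The leading cost is therefore \(L+2R\) per block, against the schoolbook
\(2pk^2\). Strassen--Winograd has \(L=4\) and saves two operations per pair of
vectors, so it first gains at \(p=6\).

In the circuit of~\cite{ki}, set the middle column of the right operand to zero
and discard the middle output column. In that paper's numbering, the products
\(M_3,M_{10},M_{12},M_{14},M_{15},M_{21}\) vanish, and \(M_4,M_{20}\) are no
longer used. The other 15 products handle two vectors from the same left stage.
Five vectors then take \(23+15=38\) products and 13 left additions, and
\(13+2\cdot38=89<90\).

\subsection{Transposing the main stage}
\label{sec:transpose}

For fixed \(A\), the maps \(B\mapsto AB\) and \(G\mapsto A^TG\) are transposes
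of each other. We use the transposition principle~\cite{bcs} in this form. If a
linear circuit has \(I\) inputs and \(O\) outputs, and every node feeds an
output, then reversing it computes the transposed map with the same
multiplications and \(O-I\) more additions.

Both of our maps depend on all their inputs. After deleting unused gates, a
main stage with \(T\) gates for \(AB\) therefore corresponds to one with
\begin{equation}
T+mn-pn
\label{eq:transpose}
\end{equation}
gates for \(A^TG\), and conversely. Reversal preserves regularity and the
three-stage form. It also matches the two schoolbook costs, so from now on it
suffices to treat \(AB\).

\subsection{Why two vectors do not suffice}

We prove Proposition 2. For \(p=1\), the \(mn\) outputs are distinct up to sign
and none is an input, so each needs its own gate.

Let \(p=2\). We show that the main stage has at least \(3mn-2n\) gates. This is
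enough. If \(3mn-1\) gates sufficed, then \(r\) copies would handle a matrix
\(A\) with \(rm\) rows in \(3rmn-r\) gates, contradicting that bound for
\(r>2n\). We allow an addition gate to form any \(K\)-linear combination of its
operands, so that gate values may be rescaled by nonzero constants.

\paragraph{Step 1: first-order data.}
Put
\[
x_i=A_{i1}-A_{i2},\quad z_i=A_{i2}-1,\quad y_j=B_{1j},\quad v_j=B_{1j}+B_{2j}.
\]
The outputs become \(C_{ij}=v_j+x_iy_j+z_iv_j\). By regularity, each node \(h\)
has a Taylor expansion at \(x=z=0\). Record
\[
[h]=(\delta,\nu;\,P,Q,R),
\]
where \(\delta,\nu\in K^n\) are the coefficients of \(y_j,v_j\), and the
\(m\times n\) matrices \(P,Q,R\) hold the coefficients of
\(x_iy_j,\ z_iy_j,\ z_iv_j\). This record is \(K\)-linear in \(h\). For a
multiplier \(\rho=\rho_0+\xi\cdot x+\zeta\cdot z+\cdots\),
\begin{equation}
[\rho h]=\rho_0[h]+(0,0;\ \xi\delta^T,\ \zeta\delta^T,\ \zeta\nu^T).
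\label{eq:jet}
\end{equation}
For a position \(t=(i,j)\), let \(E_t\) be the matrix unit. Then
\([C_t]=(0,e_j;E_t,0,E_t)\).

\paragraph{Step 2: active gates.}
Call a multiplication gate \emph{active} if its operand has \(\delta\ne0\). Let
\(\mathcal Q\) be the span of the matrices \(\zeta\delta^T\) of the active
gates, and put \(\tau=\dim\mathcal Q\). By \eqref{eq:jet} and induction, the
pair \((P,Q)\) of every node lies in the span of the pairs
\((\xi\delta^T,\zeta\delta^T)\) of the active gates. That span contains every
\((E_t,0)\) and projects onto \(\mathcal Q\). Hence
\begin{equation}
\#\{\text{active gates}\}\ge mn+\tau .
\label{eq:active}
\end{equation}
In particular, \(Q(h)\in\mathcal Q\) for every node \(h\).

\paragraph{Step 3: first drafts.}
A \emph{draft} for \(t=(i,j)\) is a node whose record is a nonzero multiple of
\((0,e_j;E_t,0,R)\), where \(R\) vanishes outside column \(j\). The output
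\(C_t\) is a draft. Let \(F_t\) be the earliest one.

The node \(F_t\) is not an input, since \(P\ne0\). It is not a multiplication
either. Indeed, if \(\rho h\) is a draft, then \(\nu\ne0\) forces
\(\rho_0\ne0\), so \(\delta(h)=0\), and \eqref{eq:jet} shows that \(h\) is
already a draft. Thus the \(F_t\) are \(mn\) distinct addition gates. Rescale
them so that
\[
[F_t]=(0,e_j;\ E_t,\ 0,\ E_t+\Delta_t),
\]
with \(\Delta_t\) supported in column \(j\).

Call the gates that are neither active nor first drafts \emph{spare}, and let
\(\sigma\) be their number. Let \(\kappa\) count the positions whose output
node is not \(F_t\). These \(\kappa\) outputs are spare, because an active gate
has \(\delta\ne0\) or \(\nu=0\). At all other positions \(\Delta_t=0\), so
\(\mathcal D=\operatorname{span}\{\Delta_t\}\) has dimension at most
\(\kappa\). Call the inputs and the spare non-outputs \emph{free}. There are
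\(2n+\sigma-\kappa\) free nodes.

\paragraph{Step 4: relations among first drafts.}
Write \(F_t=w_t+w'_t\), absorbing the coefficients of the gate into its
operands. Trace an operand \(w\) backwards through active gates until reaching
a node \(h\) that is not active. This node, the \emph{anchor} of \(w\), is a
free node, a first draft or an output. We have \(w=\rho h\) for some regular
\(\rho\), so
\[
[w]=\rho_0[h]+\pi(w),\qquad
\pi(w)=(0,0;\ \xi\delta(h)^T,\ \zeta\delta(h)^T,\ \zeta\nu(h)^T).
\]
Call \(\rho_0\) the \emph{weight} of \(w\). If no active gate was crossed, then
\(\rho\) is constant and \(\pi(w)=0\). Otherwise \(\delta(h)\ne0\). In both
cases \(\zeta\delta(h)^T=Q(w)-\rho_0Q(h)\) lies in \(\mathcal Q\).

Give each node a \emph{key}. The key is the line \(K\delta\) if \(\delta\ne0\),
the line \(KQ\) if \(\delta=0\) and \(Q\ne0\), and \emph{null} otherwise. The
two operands of \(F_t\) have the same key, since their \(\delta\) and \(Q\)
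cancel. An operand of nonzero weight has the same key as its anchor. Partition
the positions \(t\) into classes according to the key of \(w_t\).

For a class \(S\), let \(Z_S\) be the space of matrices \(\Lambda\) supported
on \(S\) such that every free node has total weight zero in
\(\sum_t\Lambda_t(w_t+w'_t)\). A free node imposes at most one linear
condition, and only on the class of its own key. Therefore
\begin{equation}
\sum_S\dim Z_S\ge mn-(2n+\sigma-\kappa).
\label{eq:many}
\end{equation}

\paragraph{Step 5: bounding the relations.}
The \emph{leading part} of a nonzero matrix is obtained by keeping its first
nonzero column and zeroing the others. Let \(\mathcal L\) be the span of the
leading parts of the nonzero elements of \(\mathcal Q\). Filtering
\(\mathcal Q\) by the number of initial zero columns gives
\(\dim\mathcal L=\tau\). We embed \(\bigoplus_SZ_S\) in
\(\mathcal L+\mathcal D\).

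\emph{Suppose the key of \(S\) is not null.} First drafts and outputs have null
key, so all anchors of nonzero weight in this class are free. For
\(\Lambda\in Z_S\) it follows that
\begin{equation}
\sum_t\Lambda_t[F_t]=\sum_t\Lambda_t\bigl(\pi(w_t)+\pi(w'_t)\bigr).
\label{eq:relation}
\end{equation}
The vectors \(\delta(h)\) in the nonzero terms \(\pi(w)\) all lie on one line
\(K\delta_S\). This is immediate if the key is a line of vectors. If the key is
a line of matrices, then such a term has \(\rho_0=0\) and
\(Q(w)=\zeta\delta(h)^T\ne0\), which determines the line of \(\delta(h)\). If
there are no nonzero terms, the \(P\)-component of \eqref{eq:relation} gives
\(Z_S=0\), and we ignore the class.

Otherwise that component gives \(\Lambda=\varphi\,\delta_S^T\) for some vector
\(\varphi\). Let \(j\) be the first nonzero coordinate of \(\delta_S\), and let
\(\Lambda^{(j)}\) be \(\Lambda\) with all columns except \(j\) zeroed. The
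linear map \(\Lambda\mapsto\Lambda^{(j)}\) is injective on \(Z_S\), and its
values are supported on \(S\).

Now take column \(j\) of the \(R\)-component of \eqref{eq:relation}. Each
\(\Delta_t\) occupies a single column, so modulo \(\mathcal D\) the matrix
\(\Lambda^{(j)}\) is a combination of the matrices \(\zeta e_j^T\) arising from
the terms \(\pi(w)\). Each nonzero \(\zeta e_j^T\) is proportional to the
leading part of \(\zeta\delta_S^T\in\mathcal Q\). Hence
\(\Lambda^{(j)}\in\mathcal L+\mathcal D\).

\emph{Now let \(S_0\) be the class with null key.} If an operand \(w\) in this
class was traced through an active gate, then \(\delta(h)\ne0\). The equations
\(\delta(w)=0\) and \(Q(w)=0\) force \(\rho_0=0\) and \(\zeta=0\), so
\(R(w)=0\). Every other operand of \(F_t\) is a constant multiple of a free
node, or of \(F_u\) or \(C_u\) for some \(u\) with \(F_u\) earlier than
\(F_t\). We write \(u\prec t\) for this order. Both \(R(F_u)\) and \(R(C_u)\)
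equal \(E_u\) modulo \(\mathcal D\).

Taking \(R\)-components, we obtain constants \(\theta_{tu}\), independent of
\(\Lambda\), such that
\[
\Lambda'=\sum_{t\in S_0}\Lambda_t\Bigl(E_t-\sum_{u\prec t}\theta_{tu}E_u\Bigr)
\in\mathcal D\qquad(\Lambda\in Z_{S_0}).
\]
By triangularity, the entries of \(\Lambda'\) on \(S_0\) determine \(\Lambda\).

The sum of these maps over all classes is injective. If an image is zero, its
entries on \(S_0\) show that the \(Z_{S_0}\)-component is zero, and the
remaining components have images with disjoint supports. Thus
\(\sum_S\dim Z_S\le\tau+\kappa\), and \eqref{eq:many} gives
\(\sigma\ge mn-2n-\tau\). Adding the active gates from \eqref{eq:active}, the
first drafts and the spare gates yields at least
\[
(mn+\tau)+mn+(mn-2n-\tau)=3mn-2n
\]
gates, as required. \hfill\(\square\)

\section{Complete straight-line program}
\label{sec:program}

Put \(s=p-1\), and number the coordinates of rows of \(A\) and columns of \(B\)
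by \(0,\dots,s\). Write \([s]=\{1,\dots,s\}\), and fix \(D\ge2\). A \emph{line}
of the grid \([s]^D\) consists of a direction \(e\in[D]\) and fixed values
\(\ell_d\) for the coordinates \(d\ne e\). Its points are
\(\omega(1),\dots,\omega(s)\), where \(\omega(r)_e=r\). Let \(\ell(\omega,e)\)
denote the line through \(\omega\) in direction \(e\).

A \emph{tile} consists of a row \(a^e\) for each direction and a column
\(b^\ell\) for each line. Its task is to compute the \(Ds^{D-1}\) inner
products \(a^e\cdot b^\ell\), where \(e\) is the direction of \(\ell\). We give
a version with division and a bilinear version.

\subsection{Input networks}

For each point \(\omega\), both versions use
\[
V_\omega=\sum_{e=1}^{D}b^{\,\ell(\omega,e)}_{\omega_e}.
\]
For a line \(\ell\) in direction \(e\), abbreviate \(a=a^e\) and \(b=b^\ell\).
Let \(\eta_r\) be the sum defining \(V_{\omega(r)}\) with the term for
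direction \(e\) omitted. Then
\begin{equation}
V_{\omega(r)}=b_r+\eta_r .
\label{eq:V}
\end{equation}
Put \(\eta=\sum_{r=1}^s\eta_r\). The remaining prepared quantities are as
follows, with \(r\) running over \([s]\).

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lll@{}}
\toprule
 & With division & Bilinear\\
\midrule
Per point & \(U_\omega=\prod_{d} a^d_{\omega_d}/a^d_0\)
          & \(U_\omega=\sum_{d} a^d_{\omega_d}\)\\
Per line  & \(\Xi=\prod_{d\ne e}a^d_{\ell_d}/a^d_0\)
          & \(\Xi=\sum_{d\ne e}a^d_{\ell_d}\)\\
Private factors & \(a_0/\Xi\) & \(a_0-\Xi,\quad b_0+\eta\)\\
Column correction & \(f_\ell=\Xi\,b_0\)
          & \(f_\ell=\Xi\,(b_0-\sum_rb_r)\)\\
Row correction & \(g_\ell=\sum_ra_r\eta_r\)
          & \(g_\ell=\sum_r(a_0+a_r)\eta_r\)\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:schedule} arranges for each prepared quantity to be reused by
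many tiles.

\subsection{Shared products}

Compute \(M_\omega=U_\omega V_\omega\) at each of the \(s^D\) points. Each of
these products serves \(D\) outputs.

\subsection{Output network}

With division, the output for the line \(\ell\) is
\begin{equation}
a\cdot b=\frac{a_0}{\Xi}\,
\bigl(M_{\omega(1)}+\dots+M_{\omega(s)}+f_\ell\bigr)-g_\ell .
\label{eq:mult}
\end{equation}
Given the prepared quantities, this takes one multiplication and \(p\)
additions. The bilinear version is
\begin{equation}
a\cdot b=(a_0-\Xi)(b_0+\eta)
+M_{\omega(1)}+\dots+M_{\omega(s)}+f_\ell-g_\ell ,
\label{eq:add}
\end{equation}
which takes one multiplication and \(p+1\) additions.

For \(p=3\) and \(D=3\), the grid is a cube with 8 vertices and 12 edges.
Apart from preparation, \eqref{eq:mult} produces twelve inner products in
\(8+12\cdot4=56\) operations. The schoolbook method takes 60.

\section{The certificate}
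\label{sec:certificate}

\subsection{Expanded products and outputs}

With division, \(U_{\omega(r)}=\Xi\,a_r/a_0\). By \eqref{eq:V}, the right side
of \eqref{eq:mult} is
\[
\sum_ra_r(b_r+\eta_r)+a_0b_0-\sum_ra_r\eta_r=a\cdot b .
\]
All divisions are by Laurent monomials in \(A\), so this is a regular scaled
program, valid whenever \(A\) has no zero entry.

In the bilinear version, \(U_{\omega(r)}=a_r+\Xi\), and
\begin{align*}
\sum_rM_{\omega(r)}&=\sum_ra_rb_r+\sum_ra_r\eta_r+\Xi\sum_rb_r+\Xi\eta,\\
(a_0-\Xi)(b_0+\eta)&=a_0b_0+a_0\eta-\Xi b_0-\Xi\eta .
\end{align*}
The two lines add up to \(a\cdot b-f_\ell+g_\ell\), which proves
\eqref{eq:add}. Every product is a form in \(A\) times a form in \(B\), in that
order, so this version is a three-stage program over any associative ring.

Neither identity requires the rows or columns of a tile to be distinct.

\subsection{The schedule}
\label{sec:schedule}

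Fix \(q\ge2\). Let \(A\) have \(m_0=Dq^{D+1}\) rows, labelled \((e,i)\) with
\(e\in[D]\) and \(i\in[q]^{D+1}\). Let \(B\) have \(n_0=s^{D-1}q^{D+1}\)
columns, grouped into bundles of \(s^{D-1}\) and with the bundles labelled by
\(j\in[q]^{D+1}\).

There is one tile for each pair \(u,w\in[q]^{D+1}\), whose coordinates are
numbered \(0,\dots,D\). For each direction \(e\), define \((i_e,j_e)\) by
exchanging all coordinates of \(u\) and \(w\) except \(0\) and \(e\):
\[
\bigl((i_e)_d,(j_e)_d\bigr)=
\begin{cases}
(u_d,w_d),& d\in\{0,e\},\\
(w_d,u_d),& \text{otherwise}.
\end{cases}
\]
The tile takes row \((e,i_e)\) as \(a^e\). It assigns the columns of bundle
\(j_e\), in a fixed order, to the lines in direction \(e\).

\medskip
\noindent\textbf{Lemma 3.}
\textit{The \(q^{2D+2}\) tiles compute every entry of \(AB\) exactly once. Each
prepared quantity is independent of at least one coordinate of \((u,w)\).}

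\medskip
\noindent\textit{Proof.}
For each \(e\), the map \((u,w)\mapsto(i_e,j_e)\) is a bijection, which gives
the first claim.

No \(i_e\) involves \(w_0\), so quantities formed from rows alone omit
\(w_0\). Likewise, quantities formed from columns alone omit \(u_0\). Let
\(\ell\) have direction \(e\). The correction \(f_\ell\) depends only on
\(j_e\) and on the \(i_d\) with \(d\ne e\), and none of these involves \(u_e\).
The correction \(g_\ell\) depends only on \(i_e\) and on the \(j_d\) with
\(d\ne e\), and none of these involves \(w_e\). \hfill\(\square\)

\section{Exact operation count}
\label{sec:count}

\paragraph{Proof of Theorem 1.}
Computing all prepared quantities of one tile directly from the inputs takes
\(O(pD)\) operations per output. By Lemma 3, each one can be computed once and
used in \(q\) tiles. The shared products cost \(s^D/(Ds^{D-1})=s/D\) per
output. The cost per entry of the \(m_0\times n_0\) product is therefore at
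most
\[
p+1+\frac{p-1}{D}+O\!\left(\frac{pD}{q}\right)
\]
with division, and one more in the bilinear version.

Set \(q=D^2\), and take the largest \(D\) with \(m_0,n_0\le\sqrt N\). For fixed
\(p\) this gives \(D=\Theta(\log N/\log\log N)\). Disjoint \(m_0\times n_0\)
blocks cover all but at most \(2N^{3/2}\) entries of \(AB\), and we compute the
rest by the schoolbook method. This proves both bounds for \(AB\), with
\(o(1)=O(\log\log N/\log N)\). Formula \eqref{eq:transpose} gives the bounds
for \(A^TG\).

It remains to allow zero entries in part (a). Use \(pN\) zero tests to sort the
rows of \(A\) into at most \(2^p\) groups by support. Within a group, delete
the zero coordinates. If at most one coordinate remains, use the schoolbook
method. Otherwise use the program above with the same \(D\) and the smaller
inner dimension. Each group leaves \(O(N^{3/2})\) entries uncovered, so the
bound for \(AB\) is unchanged. For \(A^TG\), transpose the program for each
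group and add the results, at an extra cost of \(O(2^ppN)\).
\hfill\(\square\)

\paragraph{A finite instance.}
For \(p=D=3\) there are \(q^8\) tiles, each costing 56 operations. The
preparation is as follows, with each item computed for \(q^7\) index values.

\begin{center}
\begin{tabular}{@{}lr@{}}
\toprule
Item & Operations\\
\midrule
6 ratios \(a^d_r/a^d_0\), 12 values \(\Xi\), 8 values \(U_\omega\),
12 values \(a_0/\Xi\) & 38\\
At each of 8 vertices, three pair sums \(\eta_r\) and then \(V_\omega\) & 32\\
12 corrections \(f_\ell\) & 12\\
12 corrections \(g_\ell\) & 36\\
\midrule
Total & 118\\
\bottomrule
\end{tabular}
\end{center}

A \(3q^4\times3\) matrix without zero entries is thus multiplied by a
\(3\times4q^4\) matrix in \(56q^8+118q^7\) operations. This is below the
schoolbook count \(60q^8\) for every \(q\ge30\). By \eqref{eq:transpose}, the
same number of operations is saved when a \(3q^4\times4q^4\) matrix is applied
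to three vectors without zero entries.

\section{Statement on AI-assisted discovery}

The constructions, proofs and text were produced by an AI system. No proof
depends on a computer search or a numerical test, and none has been checked by
machine.

\begin{thebibliography}{99}

\bibitem{avw}
J. Alman and V. Vassilevska Williams.
``Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse
Lopsided Graphs.'' arXiv:2610.06783, 2026.

\bibitem{bd}
R. W. Brockett and D. Dobkin.
``The Number of Multiplications Required for Matrix Multiplication.''
\emph{SIAM J. Comput.} 5(4):624--628, 1976.

\bibitem{bcs}
P. B\"urgisser, M. Clausen, and M. A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{coppersmith}
D. Coppersmith.
``Rapid Multiplication of Rectangular Matrices.''
\emph{SIAM J. Comput.} 11(3):467--471, 1982.

\bibitem{fvy}
A. Fazeli, A. Vardy, and E. Yaakobi.
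``PIR with Low Storage Overhead: Coding instead of Replication.''
arXiv:1505.06241, 2015.

\bibitem{hk}
J. E. Hopcroft and L. R. Kerr.
``On Minimizing the Number of Multiplications Necessary for Matrix
Multiplication.'' \emph{SIAM J. Appl. Math.} 20(1):30--36, 1971.

\bibitem{kl}
S. R. Karingula and S. Lovett.
``A Simplified Proof of Polynomial Improvements for 3SUM and APSP.''
arXiv:2610.15663, 2026.

\bibitem{ki}
S. Karunaratne and A. Idamekorala.
``55 Additions Suffice for \(3\times3\) Matrix Multiplication at Rank 23.''
arXiv:2607.28676, 2026.

\bibitem{laderman}
J. D. Laderman.
``A Noncommutative Algorithm for Multiplying \(3\times3\) Matrices Using 23
Multiplications.'' \emph{Bull. Amer. Math. Soc.} 82(1):126--128, 1976.

\bibitem{pan}
V. Y. Pan.
``Fast Feasible and Unfeasible Matrix Multiplication.'' arXiv:1804.04102, 2018.

\bibitem{schonhage}
A. Sch\"onhage.
``Partial and Total Matrix Multiplication.''
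\emph{SIAM J. Comput.} 10(3):434--455, 1981.

\bibitem{sidebottom}
G. Sidebottom.
``A 55-Addition Rank-23 Scheme for \(3\times3\) Matrix Multiplication via Exact
Two-Sided Minimization.'' arXiv:2610.27451, 2026.

\bibitem{sb}
E. Solomonik and M. Bl\"aser.
``Simultaneous Matrix Multiplication by Tensor Contraction Aggregation.''
arXiv:2610.26563, 2026.

\bibitem{strassen}
V. Strassen.
``Gaussian Elimination Is Not Optimal.''
\emph{Numer. Math.} 13:354--356, 1969.

\bibitem{strassen73}
V. Strassen.
``Vermeidung von Divisionen.''
\emph{J. Reine Angew. Math.} 264:184--202, 1973.

\bibitem{sun}
Y. Sun.
``An Exact 56-Addition, Rank-23 Scheme for General \(3\times3\) Matrix
Multiplication.'' arXiv:2604.27645, 2026.

\bibitem{tomar}
T. S. Tomar, L.-M. Rousseau, and I. Rudich.
``Optimal \(3\times3\) Matrix Multiplication over \(\mathbb Z\).''
arXiv:2612.19539, 2026.

\bibitem{winograd68}
S. Winograd.
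``A New Algorithm for Inner Product.''
\emph{IEEE Trans. Comput.} C-17(7):693--694, 1968.

\bibitem{winograd71}
S. Winograd.
``On Multiplication of \(2\times2\) Matrices.''
\emph{Linear Algebra Appl.} 4(4):381--388, 1971.

\end{thebibliography}
\end{document}
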